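# One Parameter or One Logarithm per State: The Price of Flow Constraints in Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nika et al. (2024) extend direct preference optimization (DPO) to Markov decision processes by optimizing over loglinear distributions that satisfy the Bellman flow constraints. We ask how large such a class must be, and whether DPO pays for its size. For every MDP with $X$ states and almost every choice of linear reward features, we determine the smallest class that realizes the regularized optima. Its dimension is $X+k-1$, where $k$ is the reward dimension modulo potential shaping. The lower bound extends to sigmoid networks and transformers, which need one parameter or one logarithm for each state. Every realizing loglinear class contains all shaping functions. In deterministic MDPs, DPO over such a class therefore coincides with reinforcement learning from human feedback (RLHF) with linear rewards, and the extra $X-1$ dimensions need not cost any samples. Smaller classes are rigid: starting from almost any occupancy measure, a class of dimension $d_M$ can continuously alter at most $d_M$ states, however its features are chosen. Our main tool is the Ax–Schanuel theorem.

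## 1. Introduction

RLHF fits a reward to preference data and then solves a regularized planning problem. DPO (Rafailov et al., 2023) fits the solution of the planning problem directly. Nika et al. (2024) compare the two statistically and propose a version of DPO for deterministic MDPs, in which the occupancy measure is loglinear in $d_M$ features. Their rate for DPO scales with $d_M$, and their rate for RLHF with the reward dimension $d_R$. They expect $d_M$ to be much larger than $d_R$, and conclude that RLHF has the advantage.

This comparison treats $d_M$ as a design choice. However, a distribution over state-action pairs is an occupancy measure only if it satisfies one flow equation per state. Counting these equations does not settle what a class can contain, because its features can be tailored to them. For example, a single feature suffices to represent any one target. This leads to the following questions:

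*How large must a model be to contain a family of occupancy measures? Does DPO pay for that size in samples?*

We answer both in the exact setting of Nika et al. (2024). Table 1 lists the bounds.

- **Size.** We find the exact size needed to realize the optima of a linear reward class, or of one reward at infinitely many temperatures. The bound holds in every MDP and for any architecture built from semialgebraic operations and exponentials.
- **Samples.** We show that realizability forces loglinear DPO to coincide with RLHF. For a smallest realizing class, DPO's rate depends on $d_R$ in place of $d_M$.
- **Small classes.** Without assuming realizability, we bound the number of states at which a model can alter an occupancy measure.
- **Approximation.** In the worst case, linear dependence on $X$ persists under constant errors.

| Requirement | Loglinear class | General model of cost $q$ |
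|---|---|---|
| One reward, infinitely many temperatures | $d_M\ge X$ | $q\ge X+1$ |
| A positive-measure set of linear rewards | $d_M\ge X+k-1$ | $q\ge X+k$ |
| Altering the policy at $s\geq 1$ states | $d_M\ge s$ (along any path) | $q\ge s+1$ (locally) |

*Table 1. Lower bounds for almost every reward (first two rows) or starting point (last row). The cost $q$ counts parameters and logarithms. The first two rows are attained in every MDP.*

## 2. Related Work

**RLHF versus DPO.** The occupancy formulation, its flow constraints, and the telescoping identity behind its loss are from Nika et al. (2024, Section 7 and Appendix H). Swamy et al. (2025) and Shi et al. (2026) show that RLHF and DPO agree when the reward and policy classes are isomorphic. Shi et al. also separate them statistically for a particular token-level parametrization. Xu et al. (2026) obtain equivalence by adding a Bellman constraint to DPO. These works assume or engineer the correspondence between the classes. We prove that, for loglinear occupancy measures, realizability forces it.

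**Self-normalized models.** In a contextual bandit, the flow equations say that a conditional model is self-normalized. Andreas et al. (2015) lower bound the variance of the log-normalizer for a specific feature map. Ma and Collins (2018) observe that self-normalization can impose more equations than there are parameters, and that one extra parameter per context restores it. Our results make this count a theorem for arbitrary features, deep models, and general transitions.

**Functional transcendence.** Sturmfels et al. (2022) describe entropic regularization paths as intersections of polytopes with toric varieties. Our features are arbitrary real vectors, so we use the theorem of Ax (1971). Comparing transcendence degree with rational dimension is a standard method in the theory of exponential fields (Zilber, 2002; Kirby, 2010), and Lemma 4.2 adapts it to circuits. Marcotte and Bruna (2026) use Ax's theorem for a different problem, interpolation by attention networks.

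## 3. Formal Setting

**Notation.** Logarithms, exponentials, quotients, and the product $\circ$ act coordinatewise. The sigmoid is $\sigma$. We write $\operatorname{td}$ for transcendence degree over $\mathbb R$.

### 3.1 Preliminaries

An MDP has $X$ states, $Y\ge2$ actions, a kernel $P$, a discount $\gamma\in(0,1)$, and an initial distribution $\rho$ from which every state is reachable. Transitions may be stochastic unless we say otherwise. A contextual bandit is an MDP whose transitions are all self-loops.

Let $m=XY$, and let $A\in\mathbb R^{X\times m}$ have columns $e_x-\gamma P(\cdot|x,y)$. The occupancy measures $d^\pi$ of full-support policies form the set
$$\mathcal B=\{d\in\mathbb R^m_{>0}:Ad=(1-\gamma)\rho\}.$$
The space of potential shaping functions (Ng et al., 1999) is $\mathcal S=\operatorname{im}A^\top$. It has dimension $X$ and contains $\mathbf 1$.

Fix a full-support reference policy $\mu$. For $r\in\mathbb R^m$, let
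$$d_r=\arg\max_{d\in\mathcal B}\ \langle r,d\rangle-D_{\rm KL}(d\|d^\mu).$$
The optimum at temperature $\beta$ is $d_{r/\beta}$. For a ground-truth reward $r^*$, the regularized gap $\mathcal G(d)$ is the suboptimality of $d$ for $\langle r^*,d\rangle-\beta D_{\rm KL}(d\|d^\mu)$.

Linear rewards are $r_\omega=\omega^\top\phi$ with $\omega\in\mathbb R^{d_R}$. They form a space $\mathcal R$, and we put $k=\dim(\mathcal R+\mathcal S)-X\le d_R$.

### 3.2 RLHF and DPO

**Definition 3.1 (Loglinear class).** Given features $\psi(x,y)\in\mathbb R^{d_M}$, the class $\Pi'$ consists of the distributions proportional to $d^\mu\circ\exp(\theta^\top\psi)$, with $\theta$ in a given subset of $\mathbb R^{d_M}$. Its feature space $\mathcal U\subseteq\mathbb R^m$ is spanned by $\mathbf 1$ and the coordinates of $\psi$.

Nika et al. assume that their class contains $d^\mu$, so it takes this form after a translation of $\theta$.

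The data are $n$ pairs of trajectories $(\tau_i^w,\tau_i^l)$, each pair sharing its initial state. With $r(\tau)=\sum_t\gamma^tr(x_t,y_t)$, the Bradley–Terry loss is
$$\mathcal L(r)=-\frac1n\sum_{i=1}^n\log\sigma\big(r(\tau_i^w)-r(\tau_i^l)\big).$$
RLHF minimizes $\mathcal L$ over a reward class and returns $d_{\hat r/\beta}$. DPO minimizes $\mathcal L(\beta\log(d/d^\mu))$ over $d\in\Pi'\cap\mathcal B$.

### 3.3 General Models

**Definition 3.2 (Model and cost).** A model is a finite straight-line program that maps $\theta\in\mathbb R^p$ to a table of real numbers. Each gate applies one of the following to earlier values:

1. a semialgebraic function with arbitrary real coefficients;
2. the exponential;
3. any other function, such as a logarithm.

The *cost* is $p$ plus the number of gates of the third kind used for the whole table. The model *represents* $d$ if it outputs $\log d$ for some $\theta$.

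A loglinear class has cost $d_M+1$, counting its normalizer. Consider a network of any depth with $p$ weights, built from ReLU, sigmoid, tanh, SiLU, softmax attention, and layer normalization. With a linear head and one global normalizer, it has cost $p+1$. Activations such as softplus are charged at every evaluation, so our bounds say little about them.

### 3.4 Non-resonant Rewards

Symmetry can make small classes sufficient. In a bandit where neither $r$ nor $\mu$ depends on the context, the single feature $r$ represents every $d_{r/\beta}$. The next definition excludes such coincidences.

**Definition 3.3.** A reward $r$ is *non-resonant* if $t\mapsto\langle a,\log d_{tr}\rangle$ is non-constant for every nonzero $a\in\mathbb Z^m$. A feature map $\phi$ is non-resonant if $\mathcal R$ contains such a reward.

**Lemma 3.4.** *For every MDP and every $\mu$, almost every reward is non-resonant. Hence so is almost every $\phi$.*

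All proofs are in the Appendix.

## 4. Realizing Classes: Exact Size and Sample Complexity

### 4.1 Theoretical Results

We begin with the size of a realizing model. The model may be designed with full knowledge of the MDP, the reference policy, and the rewards.

**Theorem 4.1.** *Consider any MDP and any model of cost $q$.*

*(a) If $r$ is non-resonant and the model represents $d_{r/\beta}$ for infinitely many $\beta>0$, then $q\ge X+1$.*

*(b) If $\phi$ is non-resonant and, for some $\beta>0$, the model represents $d_{r_\omega/\beta}$ for a positive-measure set of $\omega$, then $q\ge X+k$.*

*Loglinear classes attain both bounds.*

The proof rests on the following count. "Definable" is a tameness condition, recalled in Appendix D, that holds for all the maps we use.

**Lemma 4.2.** *Let $u$ be a definable real-analytic map on an open box, all of whose values are outputs of a model of cost $q$. Let $\kappa$ be the maximal rank of its Jacobian. Let $\ell$ be the dimension over $\mathbb Q$ of the span of its coordinates modulo constants. Then*
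$$q\ge\kappa+\ell-\operatorname{td}\mathbb R(e^u).$$

*Proof sketch.* List the exponentials computed by the model, followed by those of its outputs. Call one degenerate if it is algebraic over earlier values although its argument is rationally independent of earlier arguments. Ax's theorem allows at most $q-\kappa$ degenerate exponentials. The algebraic relations among the coordinates of $e^u$ force at least $\ell-\operatorname{td}\mathbb R(e^u)$ of them. ∎

For Theorem 4.1, non-resonance gives $\ell=m$, while the flow equations give $\operatorname{td}\mathbb R(e^u)\le m-X$. For loglinear classes, the bound also identifies the required features.

**Theorem 4.3.** *If a loglinear class satisfies the hypothesis of Theorem 4.1(a) or (b), then $\mathcal U$ contains $\mathbb Rr+\mathcal S$ or $\mathcal R+\mathcal S$, respectively.*

*Suppose also that transitions are deterministic and $\theta$ is unrestricted. Then, on every dataset and at every temperature, DPO has exactly the same solutions as RLHF with the linear reward class $\mathcal U$. Modulo shaping, that class has dimension at most $d_M-X+1$.*

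Next, we restore the norm constraints of Nika et al. and bound the gap.

**Theorem 4.4.** *Suppose that transitions are deterministic, $\|\phi(x,y)\|_2\le1$, and $k=d_R$. Fix $F,\beta>0$. There is a loglinear class with $d_M=X+d_R-1$, features of norm at most one, and parameters in a ball, that contains $d_{r_\omega/\beta}$ for all $\|\omega\|_2\le F$ and has the following property.*

*Let $r^*=r_{\omega^*}$ with $\|\omega^*\|_2\le F$. Fix $n$ trajectory pairs with discounted feature differences $\bar\phi_i$, and suppose that $\Sigma=\frac1n\sum_i\bar\phi_i\bar\phi_i^\top$ is invertible. Under independent Bradley–Terry labels, the DPO solution $\tilde d$ satisfies*
$$\mathbb E\,\mathcal G(\tilde d)\le\frac{\|\Sigma^{-1}\|_2}{2c_F^2}\cdot\frac{d_R}{\beta n},\qquad c_F=\sigma'\!\left(\frac{3F}{1-\gamma}\right).$$

*Proof sketch.* The loss ignores the shaping coordinates, and the flow equations determine them. What remains is logistic regression in $d_R$ dimensions, which we analyze as in Zhu et al. (2023). ∎

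### 4.2 Comparative Analysis

**The role of the state space.** The dimension gap anticipated by Nika et al. is as large as the state space. Yet it gives RLHF no statistical advantage: Theorem 4.4 replaces their $d_M/(\beta n)$ rate by $d_R/(\beta n)$, even when $d_R=1$ and $X$ is enormous. For non-resonant $\phi$ and deterministic transitions, every unrestricted loglinear class falls into one of two cases. Either realizability fails for almost every linear reward, or DPO is RLHF with linear rewards.

**The role of temperature.** Nika et al. tune $\beta$ with the sample size. A fixed class that stays realizable along such a schedule falls under Theorem 4.1(a) when $r^*$ is non-resonant. It needs $d_M\ge X$ even if it was built for that one reward.

**The role of architecture.** Given policy logits $f_\theta$, one can always compute
$$\log d^{\pi_\theta}(x,y)=f_\theta(x,y)+\log\frac{d^{\pi_\theta}(x)}{\sum_{y'}e^{f_\theta(x,y')}}.$$
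The argument of the last logarithm is rational in $e^{f_\theta}$, so this uses $X$ logarithms. Theorem 4.1 shows that no amount of depth lets a network with fewer than $X$ weights absorb these normalizers exactly.

## 5. Small Classes: Rigidity

We now drop realizability and ask what a model can do when it is smaller than the state space.

### 5.1 Theoretical Results

The exceptional null sets below do not depend on the class or model. The features may therefore be chosen after seeing $\rho$ and $\pi$.

**Theorem 5.1.** *Fix $P$ and $\gamma$. For almost every $(\rho,\pi)$, the following holds for every loglinear class containing $d^\pi$. There is a set of at most $d_M$ states outside which every measure in the connected component of $d^\pi$ in $\Pi'\cap\mathcal B$ coincides with $d^\pi$.*

*Proof sketch.* A feasible curve may be resonant, since it can freeze coordinates or tie them together. We show that near a generic point, tying coordinates together never makes the flow equations that involve them redundant. Lemma 4.2 then charges for each of these equations. Along a piecewise analytic path, the charges add. ∎

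A local version holds for general models. Call an MDP *acyclic* if its transition graph has no cycles other than self-loops. This includes bandits, token trees, and finite-horizon problems.

**Theorem 5.2.** *Fix $P$ and $\gamma$. For almost every $(\rho,\pi)$ and every model of cost $q$, there is a neighborhood of $d^\pi$ in $\mathcal B$ with the following property. Every represented $d\ne d^\pi$ in it has a policy that differs from $\pi$ at fewer than $q$ states.*

*In an acyclic MDP, this holds for every $\rho$ and almost every $\pi$.*

**Corollary 5.3.** *Fix deterministic transitions, $\gamma$, $\mu$, and $\beta$. For almost every $(\rho,r^*)$, the following holds for every loglinear class that has a compact parameter set and contains $d^*=d_{r^*/\beta}$.*

*Let the data be i.i.d. pairs of independent $\mu$-rollouts from a common state $x_0\sim\rho$, with Bradley–Terry labels. There is a fixed set of at most $d_M$ states such that, almost surely for all large $n$, every DPO solution equals $d^*$ exactly outside this set.*

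### 5.2 Comparative Analysis

A loglinear policy with one parameter can change its behavior at every state. A loglinear occupancy class cannot. Taking $\pi=\mu$ in Theorem 5.1, any continuous feasible training path from a generic reference measure alters at most $d_M$ states. This count is sharp: in a bandit, one non-constant reward feature supported on $s$ contexts, together with their indicators, alters those $s$ contexts, and for $s=X$ one indicator is redundant.

Corollary 5.3 explains what realizability of a single target means when $d_M\ll X$. Near that target, the features and constraints already fix the answer at all but $d_M$ states.

## 6. An Extension to Approximate Realizability

The preceding results concern exact representation. The following worst-case bound tolerates constant errors in both flow and value.

**Proposition 6.1.** *For every $X\ge100$, there is a bandit with $X$ contexts, $X+1$ actions, and $X$ rewards with values in $[0,1]$, linear in $d_R=O(\log X)$ features, with the following property. Suppose that for each reward, $\Pi'$ contains a distribution whose context marginal is within $0.01$ of $\rho$ in $\ell_1$, and whose policy has expected one-step reward within $0.01$ of the optimum. Then $d_M>X/100-2$.*

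*Proof sketch.* When the marginals are nearly correct, a loglinear score must decide by itself whether an action is optimal. This gives a low-rank sign approximation to an arbitrary Boolean matrix. A counting argument in the style of Alon et al. (1985) rules it out. ∎

In the same bandit, loglinear policies with the $O(\log X)$ reward features come arbitrarily close to optimal.

## 7. Concluding Discussion

Flow constraints fix the size of a realizing occupancy model at one parameter or one logarithm per state, plus the reward dimension. In a loglinear class, the forced parameters are the shaping functions. Preferences in a deterministic MDP do not depend on them, and solving the constraints for them is the planning phase of RLHF.

Two questions remain open. We do not know whether Theorem 5.2 holds for every fixed $\rho$ in MDPs with cycles. We also do not determine, for a given MDP, how the required size decreases with the allowed error.

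# Appendix

The cited facts (Ax), (O1)–(O3), (SA), and (W) are stated in Appendix D.

To *relax* a model is to replace each gate of the third kind by a new parameter. This preserves its cost, can only enlarge its set of outputs, and makes it definable. We relax all general models below.

## A. Size and Sample Complexity (Section 4)

### Proof of Lemma 4.2

By (O3), choose definable parameters $\theta(t)\in\mathbb R^q$ with output $u(t)$. By (O2), shrink the box so that $\theta$ and all gate values are analytic. The identity theorem shows that this changes none of the quantities in the statement. Let $\mathbb K$ be the fraction field of the analytic functions on the box.

**Step 1: semialgebraic gates add no transcendence.** Let a semialgebraic gate $f$ have inputs $b(t)$, and let $Z$ be the real Zariski closure of the image of $b$. Its coordinate ring is $\mathbb R[b]$, so $\dim Z=\operatorname{td}\mathbb R(b)$. By (SA), the Zariski closure of the graph of $f$ over $Z$ has dimension at most $\dim Z$. It contains the image of $(b,f(b))$. Hence $f(b)$ is algebraic over $\mathbb R(b)$.

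**Step 2: few exponentials are degenerate.** Let $g_1,\dots,g_N$ list the arguments of the exponential gates in order, followed by the coordinates of $u$. Put
$$\Lambda_i=\mathbb R+\operatorname{span}_{\mathbb Q}(g_1,\dots,g_i),$$
and let $K_i$ be the algebraic closure in $\mathbb K$ of $\mathbb R(\theta,e^{g_1},\dots,e^{g_i})$. Step 1 gives $g_i\in K_{i-1}$. Clearing denominators gives
$$h\in\Lambda_i\ \Longrightarrow\ e^h\in K_i.\tag{1}$$

Call $i$ *new* if $g_i\notin\Lambda_{i-1}$. Call it *degenerate* if it is new and $e^{g_i}\in K_{i-1}$. Let $N_1$ and $N_2$ count the new and degenerate indices.

By (1), only new, non-degenerate indices can increase the transcendence degree. Thus
$$\operatorname{td}K_N\le q+N_1-N_2.$$
The new $g_i$ are rationally independent modulo constants. Every coordinate of $u$ is an affine combination of them, so their Jacobian has maximal rank at least $\kappa$. By (Ax), $\operatorname{td}K_N\ge N_1+\kappa$. Therefore
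$$N_2\le q-\kappa.\tag{2}$$

**Step 3: relations among the outputs force degeneracy.** Let $H$ be the rational span of the coordinates of $u$, plus the real constants. The rational dimension of $(H\cap\Lambda_i)/\mathbb R$ rises from $0$ to $\ell$ in steps of at most one. Let $i_1<\dots<i_\ell$ be the indices at which it rises. Each is new, and we can choose
$$h_j=g_{i_j}+\lambda_j\in H,\qquad\lambda_j\in\Lambda_{i_j-1}.$$

Every $e^{h_j}$ is algebraic over $\mathbb R(e^u)$. Hence, for at least $\ell-\operatorname{td}\mathbb R(e^u)$ indices $j$, the element $e^{h_j}$ is algebraic over $\mathbb R(e^{h_1},\dots,e^{h_{j-1}})$. By (1), this field lies in $K_{i_j-1}$, as does $e^{\lambda_j}$. For these $j$ we obtain
$$e^{g_{i_j}}=e^{h_j}e^{-\lambda_j}\in K_{i_j-1}.$$
So $N_2\ge\ell-\operatorname{td}\mathbb R(e^u)$, and (2) completes the proof. ∎

### Proof of Theorem 4.1

For (b), let $u(\omega)=\log d_{r_\omega/\beta}$. By Lemma D.1, this map is definable and analytic on $\mathbb R^{d_R}$, with Jacobian of rank $k$. The set of $\omega$ for which $u(\omega)$ is an output is definable and has positive measure. By (O1), it contains an open box.

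If a nonzero integer combination of the coordinates of $u$ were constant on this box, it would be constant everywhere. This contradicts non-resonance, so $\ell=m$. The coordinates of $e^u$ satisfy $X$ independent affine equations, so $\operatorname{td}\mathbb R(e^u)\le m-X$. Lemma 4.2 gives $q\ge k+X$.

For (a), use $u(t)=\log d_{tr}$. The represented values of $t$ form an infinite definable set, which contains an interval by (O1). The same argument applies with $\kappa=1$.

For attainment, take $\mathcal U=\mathbb Rr+\mathcal S$ or $\mathcal U=\mathcal R+\mathcal S$, with unrestricted parameters. By Lemma D.1, the class contains the required optima. Since $\mathbf 1\in\mathcal S$, it needs $\dim\mathcal U-1$ features and one normalizer. ∎

### Proof of Theorem 4.3

Consider (b), and put $\mathcal U'=\mathcal U\cap(\mathcal R+\mathcal S)$. Whenever $d_{r_\omega/\beta}\in\Pi'$, Lemma D.1 gives $\log(d_{r_\omega/\beta}/d^\mu)\in\mathcal U'$. These measures are therefore represented by a linear parametrization of $\log d^\mu+\mathcal U'$, which has cost $\dim\mathcal U'$. Theorem 4.1 gives
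$$\dim\mathcal U'\ge X+k=\dim(\mathcal R+\mathcal S).$$
This proves the containment. Case (a) is the same with $\mathbb Rr$ in place of $\mathcal R$.

For unrestricted $\theta$, the inclusion $\mathcal S\subseteq\mathcal U$ and Lemma D.1 give
$$\Pi'\cap\mathcal B=\{d\in\mathcal B:\log(d/d^\mu)\in\mathcal U\}=\{d_{r/\beta}:r\in\mathcal U\}.$$
Under deterministic transitions, the discounted sum of $A^\top\lambda$ along a trajectory telescopes to $\lambda(x_0)$. Thus adding an element of $\mathcal S$ leaves $\mathcal L$ unchanged, and
$$\mathcal L\big(\beta\log(d_{r/\beta}/d^\mu)\big)=\mathcal L(r).\tag{3}$$
The two sets of solutions therefore coincide. Finally, $\dim(\mathcal U/\mathcal S)\le d_M+1-X$. ∎

### Proof of Theorem 4.4

Choose $X-1$ features $\chi$ that form a basis of $\mathcal S$ together with $\mathbf 1$, scaled so that $\|\chi(x,y)\|_2\le1/\sqrt2$. Let $\psi=(\eta\phi,\chi)$ with $0<\eta\le1/\sqrt2$. Since $k=d_R$, Lemma D.1 shows that the parameters satisfying the flow equations are exactly
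$$\theta(\omega)=\big(\omega/(\eta\beta),\,v(\omega)\big),\qquad\omega\in\mathbb R^{d_R}.$$
Here $\theta(\omega)$ represents $d_{r_\omega/\beta}$, and $v$ is continuous and independent of $\eta$.

Take $\eta$ so small that $\|v(\omega)\|_2\le F/(\eta\beta)$ whenever $\|\omega\|_2\le F$. Restrict $\theta$ to the ball of radius $\sqrt2F/(\eta\beta)$. The feasible $\omega$ then form a compact set lying between the balls of radii $F$ and $\sqrt2F$. By (3), DPO minimizes $\mathcal L(r_\omega)$ over this set.

Let $\tilde\omega$ be a minimizer, let $\Delta=\tilde\omega-\omega^*$, and let $\xi$ be the gradient of the loss at $\omega^*$. On the larger ball, $|\omega^\top\bar\phi_i|\le3F/(1-\gamma)$, so the Hessian dominates $c_F\Sigma$. Hence
$$0\ge\langle\xi,\Delta\rangle+\tfrac{c_F}2\|\Delta\|_\Sigma^2,\qquad\text{and so}\qquad\|\Delta\|_\Sigma\le\tfrac2{c_F}\|\xi\|_{\Sigma^{-1}}.$$
We have $\xi=\frac1n\sum_i\epsilon_i\bar\phi_i$, with independent centered $\epsilon_i$ of variance at most $1/4$. Thus $\mathbb E\|\xi\|^2_{\Sigma^{-1}}\le d_R/(4n)$, and
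$$\mathbb E\|\Delta\|_2^2\le\frac{\|\Sigma^{-1}\|_2\,d_R}{c_F^2n}.$$

Put $d^*=d_{r^*/\beta}$ and $z=\|\tilde d-d^*\|_1$. Differences of elements of $\mathcal B$ are orthogonal to $\mathcal S$. Lemma D.1 therefore gives $\mathcal G(\tilde d)=\beta D_{\rm KL}(\tilde d\|d^*)$ and
$$\mathcal G(\tilde d)+\beta D_{\rm KL}(d^*\|\tilde d)=\langle\tilde d-d^*,r_\Delta\rangle\le z\|\Delta\|_2.$$
By Pinsker's inequality, $\mathcal G(\tilde d)\le z\|\Delta\|_2-\beta z^2/2\le\|\Delta\|_2^2/(2\beta)$. Taking expectations finishes the proof. ∎

## B. Rigidity (Section 5)

Let $M$ be a real matrix with $N$ columns, and let $C\subseteq\mathbb R^N$ be a subspace. For $c\in C$, write $T_c(w)=M(c\circ w)$. Call $d^0\in C$ *$(M,C)$-regular* if, for every subspace $W$ spanned by rational vectors, $c=d^0$ maximizes the rank of $T_c|_W$ over $C$.

There are countably many such $W$. Taking minors shows that the irregular points lie in the zero sets of countably many nonzero homogeneous polynomials on $C$. They are therefore null in every affine hyperplane of $C$ that misses the origin.

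**Lemma B.1.** *Let $d:(0,1)\to C\cap\mathbb R^N_{>0}$ be non-constant, definable, and analytic, with $Md(t)$ constant. Suppose that $d(t)$ tends to an $(M,C)$-regular point as $t\to0$, and that a model of cost $q$ represents every $d(t)$. Put $w=\dot d/d$. Then, for all small $t$,*
$$q\ge1+\dim\{M(c\circ w(t)):c\in C\}.$$

*Proof.* Let $W$ be the orthogonal complement of the integer vectors $a$ for which $\langle a,\log d\rangle$ is constant. Its dimension is the number $\ell$ of Lemma 4.2 for $u=\log d$. Let $g=\max_{c\in C}\operatorname{rank}T_c|_W$. By regularity and continuity, $c=d(t)$ attains this rank for all small $t$.

Let the columns of $E\in\mathbb Z^{N\times\ell}$ be a basis of $W$. Write $\log d(t)=\log d(1/2)+Ev(t)$, and put $z=e^v$. Each coordinate of $d$ is a constant times a Laurent monomial in $z$. Every $\mathbb R$-derivation $D$ of the field $\mathbb R(z)$ therefore satisfies
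$$0=D(Md)=M\operatorname{diag}(d)E\,(Dz/z).$$
The matrix on the right has rank at least $g$ over $\mathbb R(z)$. A derivation is determined by $Dz/z$, and the derivations form a space of dimension $\operatorname{td}\mathbb R(z)$. Hence $\operatorname{td}\mathbb R(d)\le\operatorname{td}\mathbb R(z)\le\ell-g$. Lemma 4.2 gives $q\ge1+g$.

Now fix a small $t$, and put $T=T_{d(t)}|_W$ and $w=w(t)$. Then $w\in W$ and $Tw=M\dot d=0$. We claim that $T_cw\in\operatorname{im}T$ for all $c\in C$, which proves the lemma.

Suppose not, and choose $w_1,\dots,w_g\in W$ with independent images under $T$. For small $\varepsilon\ne0$, the map $T+\varepsilon T_c$ sends $w_1,\dots,w_g,w/\varepsilon$ to $g+1$ independent vectors. This contradicts the maximality of $g$. ∎

### Proof of Theorem 5.1

For a proper subset $J$ of the state-action pairs, let $A_J$ consist of the corresponding columns of $A$. Let $Q_J$ be the orthogonal projection with kernel $\operatorname{im}A_J$. We require that, for every such $J$, the restriction of $d^\pi$ to $J^c$ be $(Q_JA_{J^c},\mathbb R^{J^c})$-regular. On full-support pairs, $(\rho,\pi)\mapsto d^\pi$ is a diffeomorphism onto an open subset of the simplex. The requirement therefore holds almost everywhere.

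We may take $\theta$ unrestricted, so that $\Pi'\cap\mathcal B$ is definable. Choose finitely many points of the component such that every coordinate that varies on the component differs from $d^\pi$ at one of them. By (O1) and (O2), there is a continuous definable path $d(t)$ from $d^\pi$ through these points, analytic between breakpoints $0=t_0<\dots<t_L$.

Let $J_i$ be the set of coordinates that are non-constant on $[0,t_i]$, and put
$$\mathcal U_i=\operatorname{span}\{\log(d(t)/d^\pi):t\le t_i\}\subseteq\mathcal U.$$

Suppose that $J_i\ne J_{i-1}$. Write $J=J_{i-1}$, and let $R$ denote restriction to $J^c$. Since $R\,\mathcal U_{i-1}=0$,
$$\dim\mathcal U_i-\dim\mathcal U_{i-1}\ge\dim R\,\mathcal U_i.$$
On $(t_{i-1},t_i)$, the curve $Rd(t)$ is non-constant, starts at $Rd^\pi$, and keeps $Q_JA_{J^c}Rd(t)$ constant. Its logarithm lies in $R\log d^\pi+R\,\mathcal U_i$, the output set of a model of cost $\dim R\,\mathcal U_i$. Except at isolated times, its derivative has support exactly $J_i\setminus J$. Lemma B.1 gives
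$$\dim R\,\mathcal U_i\ge1+\operatorname{rank}(Q_JA_{J_i\setminus J})=1+\operatorname{rank}A_{J_i}-\operatorname{rank}A_{J_{i-1}}.$$

If $J_L$ is empty, there is nothing to prove. Otherwise, summing over $i$ yields
$$d_M+1\ge\dim\mathcal U_L\ge1+\operatorname{rank}A_{J_L}.$$
By Lemma D.1(i), at most $d_M$ states occur in $J_L$. ∎

### Proof of Theorem 5.2

For the first assertion, take $C=\mathbb R^m$. For the acyclic assertion, take $C=\{c:Ac\in\mathbb R\rho\}$. In the latter case, $\pi\mapsto d^\pi$ is a diffeomorphism onto $\mathcal B$, which is open in an affine hyperplane of $C$ missing the origin. In both cases, $d^\pi$ is $(A,C)$-regular outside a null set of the stated kind.

Suppose that the conclusion fails at a regular $d^\pi$. Then, for some set $Z$ of $q$ states, $d^\pi$ is a limit of represented measures $d\ne d^\pi$ whose policies differ from $\pi$ at every state of $Z$. By (O3) and (O2), there is a definable analytic curve $d(t)\to d^\pi$ of such measures.

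At each $x\in Z$, some ratio $d(x,y)/d(x,y')$ is non-constant along the curve. We can therefore choose an arbitrarily small $t$ such that $w=w(t)$ is non-constant in $y$ at every $x\in Z$. Put
$$V=\{A(c\circ w):c\in C\}.$$
We show that $\dim V\ge|Z|$. Lemma B.1 then gives the contradiction $q\ge q+1$.

If $C=\mathbb R^m$, then $V$ contains a column of $A$ belonging to each state of $Z$. Lemma D.1(i) applies.

In the acyclic case, it suffices to show that any $\lambda\in V^\perp$ vanishing outside $Z$ is zero. Since $C\supseteq\ker A$, there is a vector $\nu$ with
$$w\circ A^\top\lambda=A^\top\nu.$$
Proceed in reverse topological order. If $\lambda$ and $\nu$ vanish at all successors of $x$ other than $x$, then
$$\big(1-\gamma P(x|x,y)\big)\big(w(x,y)\lambda(x)-\nu(x)\big)=0\quad\text{for every }y.$$
If $x\in Z$, two different values of $w(x,y)$ force $\lambda(x)=\nu(x)=0$. If $x\notin Z$, then $\lambda(x)=0$ by assumption, so again $\nu(x)=0$. Thus $\lambda=0$. ∎

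### Proof of Corollary 5.3

For fixed $\rho$, Lemma D.1 shows that $r^*\mapsto d^*$ is a linear surjection followed by a diffeomorphism. By Fubini's theorem, Theorem 5.1 applies at $d^*$ for almost every $(\rho,r^*)$.

The feasible set is compact. On it, the loss of one sample is bounded and uniformly Lipschitz in $\log d$. The empirical loss therefore converges uniformly to its expectation almost surely.

The excess expected loss of $d$ over $d^*$ is an average of binary KL divergences. Suppose that it vanishes, and put $v=\log(d/d^*)$. Then $v(\tau)=v(\tau')$ for almost every pair of rollouts with a common start. Since $\mu$ has full support and discounted sums are continuous in the trajectory, $v(\tau)$ depends only on the initial state. Hence $\langle d-d^*,v\rangle=0$, which forces $d=d^*$.

It follows that DPO solutions converge to $d^*$ almost surely. By (O1), the component of $d^*$ in the unrestricted feasible set is relatively open. The solutions eventually lie in it, and Theorem 5.1 applies. ∎

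## C. Approximate Realizability (Section 6)

### Proof of Proposition 6.1

By Hoeffding's inequality, there are $X$ words of length $O(\log X)$ over six letters that pairwise agree in at most a third of their positions. Their normalized one-hot encodings are unit vectors $v_1,\dots,v_X$ with pairwise inner products in $[0,1/3]$.

Given $H\in\{0,1\}^{X\times X}$, take uniform $\rho$, actions $0,\dots,X$, and
$$\phi(x,0)=(0,1),\qquad\phi(x,i)=(H_{xi}v_i,0),\qquad\omega_j=(v_j,2/3).$$
Under reward $j$, the best action at $x$ is $j$ if $H_{xj}=1$, and $0$ otherwise. Every other action is worse by at least $1/3$.

Let $d_j$ be the distribution given for reward $j$. Its policy chooses a suboptimal action with probability at most $0.03$. Adding the error in the marginal gives
$$\sum_x\left|d_j(x,0)-\frac{1-H_{xj}}X\right|\le0.04.$$
Choose $b\in[1/3,2/3]$ different from every $Xd_j(x,0)$. The signs of the matrix
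$$\big[\log d_j(x,0)-\log(b/X)\big]_{x,j}$$
then agree with $1-2H$ in all but at most $0.12X^2$ entries. This matrix is $[\theta_j^\top\psi(x,0)]$ plus a function of $x$ and a function of $j$. Its rank is at most $d_M+2$.

A matrix of rank at most $X/100$ has entries that are quadratic polynomials in at most $X^2/50$ variables. By (W), such matrices have at most $(400e)^{X^2/50}<2^{0.21X^2}$ strict sign patterns. A Hamming ball of radius $0.12X^2$ has at most $2^{0.53X^2}$ elements. Since $0.21+0.53<1$, some $H$ is close to none of these patterns. For that $H$, we must have $d_M+2>X/100$. ∎

## D. Technical Lemmas

We use the following published results.

**(Ax)** (Ax, 1971, Theorem 3.) Let $g_1,\dots,g_N$ be real-analytic on an open box and linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has maximal rank $\kappa$, then
$$\operatorname{td}\mathbb R(g_1,\dots,g_N,e^{g_1},\dots,e^{g_N})\ge N+\kappa.$$

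"Definable" means definable with real parameters in $\mathbb R_{\rm an,exp}$. This includes every set described by a first-order formula in polynomials and the exponential. The structure is o-minimal and has analytic cell decomposition (van den Dries and Miller, 1994). The standard consequences we need are the following (see also van den Dries, 1998).

**(O1)** A definable set has finitely many connected components, each definably path-connected. It has nonempty interior if it has positive measure, or if it is an infinite subset of $\mathbb R$.

**(O2)** A definable map on an open box is analytic on some open sub-box. On an interval, it is analytic outside a finite set.

**(O3)** A definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a definable curve in that set.

**(SA)** (Bochnak et al., 1998, Section 2.8.) A semialgebraic set has the same dimension as its real Zariski closure, and semialgebraic bijections preserve dimension.

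**(W)** (Warren, 1968.) A list of $N$ real polynomials of degree at most two in $v\le N$ variables has at most $(8eN/v)^v$ strict sign patterns.

The next lemma collects standard facts about the regularized problem.

**Lemma D.1.** *(i) Columns of $A$ belonging to distinct states are linearly independent.*

*(ii) The measure $d_r$ is the unique $d\in\mathcal B$ with $\log(d/d^\mu)\in r+\mathcal S$. The map $r\mapsto d_r$ is definable and induces an analytic diffeomorphism $\mathbb R^m/\mathcal S\to\mathcal B$.*

*Proof.* For (i), such columns belong to the invertible matrix $I-\gamma P_\pi^\top$ of a deterministic policy $\pi$.

For (ii), the objective has a maximizer on the closure of $\mathcal B$. It is positive, because $-z\log z$ has infinite slope at zero and $d^\mu>0$ is feasible. Stationarity gives $\log(d/d^\mu)\in r+\mathcal S$, since $\mathbf 1\in\mathcal S$. Two solutions of this condition satisfy $\langle d-d',\log d-\log d'\rangle=0$, so they are equal. The condition also shows definability.

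The inverse map $d\mapsto\log(d/d^\mu)+\mathcal S$ is an analytic bijection between manifolds of dimension $m-X$. If its differential annihilates $h\in\ker A$, then $h/d\in\mathcal S$, so $\langle h,h/d\rangle=0$ and $h=0$. The inverse function theorem completes the proof. ∎

### Proof of Lemma 3.4

Fix a nonzero $a\in\mathbb Z^m$. Among the pairs in its support, choose $(x,y)$ with $x$ at maximal distance from $\operatorname{supp}\rho$ in the transition graph. Let $\pi(y|x)\to0$ while all other action probabilities stay bounded below. This is possible because $Y\ge2$, and it gives $d^\pi(x,y)\to0$.

For any other $(x',y')$ in the support of $a$, a shortest path to $x'$ takes no action at $x$ before arriving. Thus $d^\pi(x',y')$ stays bounded below. It follows that $\langle a,\log d\rangle$ is unbounded on $\mathcal B$.

By Lemma D.1, $r\mapsto\langle a,\log(d_r/d^\mu)\rangle$ is therefore a nonzero analytic function, and its zero set is null. Outside the countable union of these zero sets, every $\langle a,\log d_{tr}\rangle$ takes different values at $t=0$ and $t=1$. ∎
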